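# Tight Precision Bounds for Finite-Time Consensus by Extrapolation over Directed Equal-Neighbor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several decentralized optimization methods obtain a weighted average in $O(N)$ rounds by letting each of the $N$ agents extrapolate its own consensus trajectory. We determine how many bits this takes under worst-case sample errors, on strongly connected networks with equal-neighbor weights and in-degrees below $d$, where $4\le d\le N$. The usual Hankel rank test needs $\Theta(N^2\log d)$ bits to find the true recurrence order and reach a fixed accuracy. The lower bound holds on undirected graphs, and on trees when $d=4$. A linear program that tests no rank needs only $O(N\log d)$ bits. No extrapolation rule does better in order, even with exponentially many rounds. As $d\to\infty$, the optimal precision for any number of rounds between $N$ and $d^{o(N)}$ is $(1+o(1))N\log_2 d$. Our construction also shows that the smallest gap between distinct adjacency eigenvalues of an $N$-vertex simple graph is $2^{-\Theta(N^2\log N)}$.

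**Keywords:** Finite-time consensus · directed networks · Hankel matrix · finite precision · lower bound · eigenvalue separation

## 1 Introduction

We study $N$ agents that run the iteration

$$u^{t+1}=Ru^t,\qquad t\ge0, \tag{1}$$

where $R$ is the row-stochastic weight matrix of a strongly connected directed network. Each agent wants the limit $\bar u=\pi^Tu^0$, where $\pi$ is the normalized left Perron vector of $R$. Convergence can take exponentially many rounds, even with equal-neighbor weights [7]. In exact arithmetic, however, an agent can compute $\bar u$ from about $2N$ of its own values. Our aim is to find how accurately those values must be known.

Extrapolation by a local minimal polynomial is due to Sundaram and Hadjicostis [2]. In [3,4], the polynomial is obtained from the first Hankel matrix of local samples that loses rank. This procedure is combined with the alternating direction method of multipliers (ADMM) in [5], and with row-stochastic weights in the DCD-ADMM algorithm of Yan, Shi, Guo and Wan [1]. Lower bounds on the number of rounds appear in [6]. All of these guarantees concern exact arithmetic. Positive definite Hankel matrices have condition numbers at least exponential in their order [8], which suggests a loss of about $N$ bits. We show that the loss in the rank test can be far larger.

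The contributions are as follows. The first two concern equal-neighbor weights, in-degrees below $d$ with $4\le d\le N$, worst-case errors and a fixed target accuracy.

1. To return the true order and an accurate average, the Hankel preprocessing of [1] needs $\Theta(N^2\log d)$ bits, whatever its tolerance. With fewer bits, the exact rank test can report the correct order together with a filter whose error is arbitrarily large (Theorems 4 and 5).
2. The best precision among all rules that extrapolate an agent's samples is $\Theta(N\log d)$ for any horizon from $N$ to $d^{cN}$ rounds, where $c>0$ is absolute. For horizons $d^{o(N)}$, the leading constant tends to one as $d\to\infty$. A linear program attains this precision with $N$ preprocessing rounds, against $3N$ in [1] (Theorems 1 and 2).
3. The smallest gap between distinct adjacency eigenvalues of graphs with at most $N$ vertices and degrees below $d$ is $d^{-\Theta(N^2)}$, for $4\le d\le N$ (Theorem 3).

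The closest result to the third is that of Abrams, Landau, Pommersheim and Srivastava [9], who construct nonsymmetric 0–1 matrices with gap $2^{-N^2/64+o(N^2)}$. Our matrices are symmetric, and for $d=N$ the exponent gains the optimal factor $\log N$. We know of no earlier symmetric example with a quadratic exponent. Like [9], we use the principle behind Mignotte's polynomials [10], in which an already tiny root is raised to a high power.

Section 2 fixes the model, and Sect. 3 gives the algorithm. Section 4 contains the proofs. Section 5 evaluates the bounds on two networks, and Sect. 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Logarithms have base two, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the least singular value. A vector $\beta=(\beta_0,\dots,\beta_k)$ is identified with the polynomial $\beta(z)=\sum_t\beta_tz^t$. The symbols $c,c_0,c_1,N_0$ denote positive absolute constants. The set of in-neighbors of agent $i$ is $\mathcal N_i^{in}$. Throughout, $d\ge4$.

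**Assumption 1.** *The network has at least two agents and is strongly connected. Every agent has $d_i:=1+|\mathcal N_i^{in}|\le d$. The weights are $r_{ij}=1/d_i$ for $j\in\mathcal N_i^{in}\cup\{i\}$, and zero otherwise.*

Let $\mathcal G(N,d)$ be the class of such networks with at most $N$ agents. Our upper bounds increase with $N$, so in their proofs $N$ is the actual number of agents.

### 2.2 Finite-Time Consensus

Fix an agent $i$. In the preprocessing of [1], each agent $j$ starts (1) from the vector $e_j$. Agent $i$ thus obtains the row vectors

$$s^t=e_i^TR^t,\qquad h^t=s^{t+1}-s^t .$$

Let $\Gamma_k$ be the Hankel matrix with $k+1$ columns whose $(l,t)$ block is $(h^{l+t})^T$, for $0\le l,t\le k$. Block $l$ of $\Gamma_k\beta$ is the transpose of

$$e_i^T\beta(R)(R-I)R^l. \tag{2}$$

Let $q$ be the monic polynomial of least degree $M$ with $e_i^Tq(R)(R-I)=0$. By (2), $\Gamma_k$ first loses column rank at $k=M$, and $q$ spans the kernel of $\Gamma_M$.

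Write the eigenvalues of $R$ as $1,\lambda_2,\dots,\lambda_N$, where $1$ is simple. By the Cayley–Hamilton theorem, $q$ divides $\prod_{j\ge2}(z-\lambda_j)$. Hence $M\le N-1$ and $q(1)\ne0$. Also $e_i^Tq(R)=q(1)\pi^T$. For $\beta=q$, every later run of (1) therefore satisfies

$$\bar u=\frac{1}{\beta(1)}\sum_t\beta_tu_i^t. \tag{3}$$

### 2.3 Precision Model

Let $\|u^0\|_\infty\le1$, and fix a target accuracy $\varepsilon\in(0,1/2]$. With a precision of $b$ bits, the agent observes samples $\tilde s^t$ and $\tilde u_i^t$ whose entries carry arbitrary errors of modulus at most $\delta=2^{-b}$. A tilde marks quantities formed from these samples. The agent's subsequent calculations are exact.

This model also covers rounding inside (1). Update errors of size $\delta$ accumulate to at most $t\delta$ after $t$ rounds. Conversely, sample errors of size $\delta$ at times $t\ge1$ can be produced by update errors of size $2\delta$.

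**Definition 1.** A *local rule with horizon $T$* is any function that estimates $\bar u$ from the samples $\tilde s^t,\tilde u_i^t$ with $t\le T$. Let $b^*(N,d,T)$ be the infimum of the precisions at which some local rule always has error at most $\varepsilon$ on $\mathcal G(N,d)$.

**Definition 2.** The *Hankel method with tolerance $\theta\ge0$* finds the least $k$ with $\sigma_{\min}(\tilde\Gamma_k)\le\theta$. It then uses a corresponding unit right singular vector $\beta$ in (3). It *succeeds* if $k=M$ and the output has error at most $\varepsilon$. Let $b_H(N,d)$ be the infimum of the precisions at which every network in $\mathcal G(N,d)$ admits a tolerance that always succeeds.

Here "always" ranges over agents, initial values and admissible errors. The method stated in [1] has $\theta=0$.

### 2.4 Two Known Results

Give the arc $j\to l$, $j\ne l$, the weight $r_{jl}$. A spanning in-forest is an acyclic set of arcs with at most one arc leaving each vertex. Its weight is the product of its arc weights.

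**Lemma 1 (matrix forest theorem [11]).** *Let $F_k$ be the total weight of the spanning in-forests with $k$ trees. Let $(Q_k)_{jl}$ be the total weight of those in which $j$ belongs to a tree rooted at $l$. Then*

$$\det(zI+I-R)=\sum_{k\ge1}F_kz^k,\qquad \operatorname{adj}(zI+I-R)=\sum_{k\ge1}Q_kz^{k-1}.$$

**Lemma 2 (Alon and Vũ [12]).** *The largest modulus of an entry in the inverse of an invertible $m\times m$ 0–1 matrix is $m^{(1/2+o(1))m}$. In particular, it is at least $m^{m/4}$ for all $m\ge m_0$, where $m_0$ is absolute.*

## 3 Rank-Free Algorithm Development

Formula (3) needs neither the exact degree nor the exact coefficients of $q$. It is enough that $\beta(1)=1$, that $e_i^T\beta(R)$ is nearly stationary, and that the coefficients do not amplify the errors too much. This leads to the linear program

$$\min_{\beta\in\mathbb R^N}\ \Phi(\beta):=\Big\|\sum_{t=0}^{N-1}\beta_t\tilde h^t\Big\|_1+2N\delta\|\beta\|_1\quad\text{s.t. }\ \beta(1)=1. \tag{4}$$

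A minimizer exists because $\Phi$ is coercive. Regularization is a familiar remedy in the related problem of Padé approximation [13]. What we establish for (4) is its optimal worst-case precision.

**Algorithm 1: Rank-free finite-time consensus at agent $i$**

**Input:** the number of agents $N$ and the error level $\delta$.

1. Run (1) for $N$ rounds from the vectors $e_j$, and store $\tilde s^0,\dots,\tilde s^N$.
2. Compute a minimizer $\hat\beta$ of (4), and set $\hat\pi^T=\sum_t\hat\beta_t\tilde s^t$.
3. For each required average, run (1) for $N-1$ rounds and output $\hat u=\sum_t\hat\beta_t\tilde u_i^t$.

All agents use the same number of rounds, so the max-consensus phase of [1] is unnecessary.

## 4 Precision Analysis

### 4.1 Error of the Rank-Free Algorithm

Two factors control the error: the size of the exact filter and the sensitivity of $\pi$. Each can be exponentially large, but the next lemma shows that their product contains only one factor $d^N$.

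**Lemma 3.** *Under Assumption 1, the following hold.*

*(i) The filter $\beta^*=q/q(1)$ satisfies $\|\beta^*\|_1\le2^{N-1}/F_1\le(2d)^{N-1}$.*

*(ii) Every row vector $v$ with $v\mathbf 1=0$ satisfies $\|v\|_1\le(F_2/F_1)\|v(I-R)\|_1$.*

*(iii) $F_2\le2^{N-1}d^NF_1^2$.*

*Proof.* For a nonempty vertex set $X$, let $w(X)$ be the total weight of the in-trees spanning $X$. For each vertex outside $X$, choose the first arc of a shortest path to $X$ along arcs of positive weight. These arcs have weight at least $1/d$, and they extend distinct in-trees on $X$ to distinct spanning in-trees. Hence

$$F_1\ge w(X)\,d^{-(N-|X|)}. \tag{5}$$

It follows that $w(X)w(X^c)\le d^NF_1^2$. Summing over the unordered bipartitions gives (iii).

By Lemma 1, $F_1=\prod_{j\ge2}(1-\lambda_j)$. Each ratio $(1+|\lambda_j|)/|1-\lambda_j|$ is at least one, and $q$ divides $\prod_{j\ge2}(z-\lambda_j)$. Thus

$$\|\beta^*\|_1\le\prod_{j\ge2}\frac{1+|\lambda_j|}{|1-\lambda_j|}\le\frac{2^{N-1}}{F_1}.$$

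Taking $|X|=1$ in (5) completes (i).

Comparing coefficients of $z$ in the adjugate identity gives $Q_1+(I-R)Q_2=F_1I$. The rows of $Q_1$ are identical, so $vQ_1=0$ and $F_1v=v(I-R)Q_2$. The matrix $Q_2$ is nonnegative with row sums $F_2$, which proves (ii). ∎

**Theorem 1.** *Under Assumption 1, both $|\hat u-\bar u|$ and $\|\hat\pi-\pi\|_1$ are at most $2N(4d)^N\delta$. Consequently, for $T\ge N$,*

$$b^*(N,d,T)\le N\log(4d)+\log(2N/\varepsilon). \tag{6}$$

*Proof.* We have $\|\tilde h^t-h^t\|_1\le2N\delta$ and $\sum_t\beta^*_th^t=0$. Therefore

$$\Phi(\hat\beta)\le\Phi(\beta^*)\le4N\delta\|\beta^*\|_1,$$

and in particular $\|\hat\beta\|_1\le2\|\beta^*\|_1\le(2d)^N$.

Put $v=e_i^T\hat\beta(R)-\pi^T$. Then $v\mathbf 1=0$ and $\|v(I-R)\|_1=\|\sum_t\hat\beta_th^t\|_1\le\Phi(\hat\beta)$. Lemma 3 gives

$$\|v\|_1\le4N\delta\,2^{N-1}\frac{F_2}{F_1^2}\le N(4d)^N\delta .$$

Finally, $|\hat u-\bar u|\le\|v\|_1+\delta\|\hat\beta\|_1$ and $\|\hat\pi-\pi\|_1\le\|v\|_1+N\delta\|\hat\beta\|_1$. ∎

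**Remark 1.** The filter need not be longer than the one in [1]. Solve (4) over polynomials of degree at most $k$, and accept the first $k$ whose optimal value is at most $4N\delta(2d)^N$. Lemma 3(i) gives $k\le M$. Since $F_1\le2^{N-1}$, Lemma 3(iii) gives $F_2/F_1\le(4d)^N$. The argument above then bounds the error by $6N(8d^2)^N\delta$, so $O(N\log d)$ bits still suffice.

### 4.2 Lower Bound for All Local Rules

We use traps of the kind that make equal-neighbor averaging exponentially slow [7]. Placing many of them in series yields the sharp constant.

**Lemma 4.** *Let $m\ge1$ and $k$ be integers, and put $n=\lfloor N/(m+4)\rfloor$. If $m\le n$ and $4\le k\le\min\{d,n\}$, then*

$$b^*(N,d,T)\ge m\big[(n-k+2)\log(k-1)-\log T\big]. \tag{7}$$

*The bound holds even for rules that know $R$ exactly.*

*Proof.* A *trap* of size $\ell\ge k$ has vertices $1,\dots,\ell$. The in-neighbors of vertex $j$ are $1,\dots,\min\{j-1,k-2\}$ and $j+1$, where $\ell+1$ means vertex $1$ of the next trap. Arrange in a cycle $m$ traps of size $n$, followed by a trap $W$ of size $N-mn\ge4n$. This network belongs to $\mathcal G(N,d)$. Let $i$ be vertex $1$ of the first trap.

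Consider the Markov chain with transition matrix $R$. It enters every trap at vertex $1$, so the successive sojourn times are independent. Let $\tau_\ell$ be the sojourn time in a trap of size $\ell$.

Call each step from $k-2$ to $k-1$ the start of an attempt. On leaving a vertex $j\ge k-1$, the chain advances with probability $1/(k-1)$, and otherwise returns to $\{1,\dots,k-2\}$. An attempt therefore reaches the next trap with probability $p_\ell=(k-1)^{-(\ell-k+2)}$. Every attempt takes at least one step. Moreover, from any vertex the chain leaves the trap within $\ell$ steps with probability at least $k^{-\ell}$. Hence

$$\Pr(\tau_\ell\le T)\le Tp_\ell,\qquad 1/p_\ell\le\mathbb E\tau_\ell\le\ell k^\ell .$$

The mean sojourn time in $W$ is thus at least

$$(k-1)^{3n}\ge(6k)^n\ge3n^2k^n\ge3m\,\mathbb E\tau_n .$$

The stationary masses of the traps are proportional to their mean sojourn times, so $\pi(W)\ge3/4$.

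Take $u^0=\pm\mathbf 1_W$. To reach $W$ from $i$, the chain must cross all $m$ small traps. Hence $|u_i^t|\le(Tp_n)^m$ for $t\le T$. If $\delta\ge(Tp_n)^m$, the all-zero observation is admissible for both signs. The two limits differ by at least $3/2$, so one of the two errors exceeds $\varepsilon$. ∎

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$, and let $4\le d\le N$.*

*(i) If $N\ge N_0$ and $N\le T\le d^{cN}$, then $b^*(N,d,T)=\Theta(N\log d)$.*

*(ii) If $d\to\infty$ and $N\le T\le d^{o(N)}$, then $b^*(N,d,T)=(1+o(1))N\log d$.*

*Proof.* Both upper bounds follow from (6).

For (i), take $m=1$ and $k=\min\{d,\lfloor n/2\rfloor\}$ in Lemma 4. For large $N$ we have $k\ge4$ and $k-1\ge\sqrt d$. The right side of (7) is then at least $(n/4)\log d-\log T$, with $n=\lfloor N/5\rfloor$.

For (ii), fix $m$ and take $k=\min\{d,\lfloor n/m\rfloor\}$. Since $N\ge d$, we have $\log(k-1)=(1-o(1))\log d$. Also $m(n-k+2)\ge(m-1)n$. Thus (7) gives

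$$\liminf\frac{b^*(N,d,T)}{N\log d}\ge\frac{m-1}{m+4}.$$

Now let $m\to\infty$. ∎

### 4.3 Graphs with Nearly Equal Eigenvalues

In this subsection, graphs are simple and undirected. For a graph $H$ with adjacency matrix $A_H$, put $B_H=I+A_H$. A connected graph $H$ with root $r$ has *gain* $\Lambda$ if $B_H$ is invertible and $\|B_H^{-1}e_r\|\ge\Lambda$.

**Lemma 5.** *(i) For every $n\ge1$, there is a tree with $14n$ vertices, maximum degree three and gain $2^n$, rooted at a leaf.*

*(ii) For $m\ge m_0$ and $k\ge1$, there is a rooted graph with at most $4mk$ vertices, maximum degree at most $m+2$ and gain $m^{mk/4}$.*

*Proof.* Let $S$ be an invertible symmetric 0–1 matrix. Form the graph given by its off-diagonal entries, and attach a new leaf to each vertex $j$ with $S_{jj}=0$. The resulting graph $H$ has

$$B_H=\begin{bmatrix}S+EE^T&E\\E^T&I\end{bmatrix},$$

where $E$ records the new edges. The Schur complement of $I$ is $S$. So $B_H$ is invertible, and $S^{-1}$ is the leading block of $B_H^{-1}$. Passing to the component of a root $r$ preserves invertibility and $\|B_H^{-1}e_r\|$. It remains to choose $S$ and $r$.

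(i) Let $S$ be tridiagonal with unit off-diagonal entries, and let its diagonal be the word $\omega=(10110)^n(01011)^n$. This word has $4n$ zeros, so $H$ is a tree of the stated size and degree. Set $x_0=0$, $x_1=1$ and $x_{j+1}=-\omega_jx_j-x_{j-1}$. On pairs of consecutive values, the two five-letter words act by

$$(x,y)\mapsto-(x+y,\ x+2y),\qquad (x,y)\mapsto-(2x-y,\ y-x).$$

These maps are mutually inverse. Hence $|x_{5n+1}|\ge2^n$ and $(x_{10n},x_{10n+1})=(0,1)$. The vector $x=(x_1,\dots,x_{10n})^T$ therefore satisfies $Sx=-e_{10n}$. By the first $10n-1$ equations, any kernel vector of $S$ is a multiple of $x$, so $S$ is invertible. Take $r=10n$.

(ii) By Lemma 2, choose an invertible $m\times m$ 0–1 matrix $Z$ with $|(Z^{-1})_{jl}|\ge m^{m/4}$. Let $C$ be block upper bidiagonal, with $k$ diagonal blocks $Z$ and superdiagonal blocks $e_le_j^T$. The upper right block of $C^{-1}$ has $(j,l)$ entry $\pm((Z^{-1})_{jl})^k$. Each row and column of $C$ contains at most $m+1$ ones. Take

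$$S=\begin{bmatrix}0&C\\C^T&0\end{bmatrix},$$

and let $r$ index a column of $S^{-1}$ that contains this large entry. ∎

A large gain forces a small nonzero eigenvalue. We now join two copies of $H$ through a comb. Each tooth reduces the coupling at a small eigenvalue $z$ by a factor of order $|z|$, an effect known in wave transport as antiresonance.

**Lemma 6.** *Let $(H,r)$ have gain $\Lambda\ge100$, and let $L\ge2$. Form $G$ by joining the roots of two copies of $H$ through a path with $L$ new vertices, and attaching a two-vertex path by one end to each of these $L$ vertices. Then each of $B_G$ and the equal-neighbor matrix of $G$ has eigenvalues $z_+,z_-$ with*

$$|z_\pm|<1/\Lambda,\qquad 0<|z_+-z_-|\le2(7/\Lambda)^L .$$

*The corresponding eigenvectors can be chosen equal to one at the first root.*

*Proof.* We solve $B_Gx=zD_Gx$, where $D_G=I+\kappa\operatorname{diag}(\deg_G)$. The value $\kappa=1$ gives the equal-neighbor matrix, and $\kappa=0$ gives $B_G$. Define $D_H$ in the same way from the degrees in $H$.

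*Step 1: the two ends.* Choose a $D_H$-orthonormal basis with $B_Hx_j=\mu_jD_Hx_j$. Every $\mu_j$ is nonzero, and $\sum_jx_jx_j^T=D_H^{-1}$. Summing only over indices with $x_j(r)\ne0$, define

$$x(z)=\sum_j\frac{x_j(r)}{\mu_j-z}\,x_j,\qquad g(z)=e_r^Tx(z)=\sum_j\frac{x_j(r)^2}{\mu_j-z}.$$

Then $(B_H-zD_H)x(z)=e_r$, and

$$g'(z)=\sum_j\frac{x_j(r)^2}{(\mu_j-z)^2}=x(z)^TD_Hx(z)\ge\|x(z)\|^2\ge g(z)^2. \tag{8}$$

In particular, $g'(0)\ge\Lambda^2$. Since $\sum_jx_j(r)^2\le1$, a pole $\mu$ of $g$ nearest to zero satisfies $0<|\mu|\le1/\Lambda$.

*Step 2: the comb.* Let $0<|z|\le1/100$, and let $y\in\mathbb R^L$ hold the values on the joining path. The two equations of tooth $j$ determine its values from $y_j$. The tooth vertex next to the path has value $\frac{1-2z}{z(5-6z)}y_j$ if $\kappa=1$, and $\frac{1-z}{z(2-z)}y_j$ if $\kappa=0$.

If the roots carry the values $1$ and $\pm1$, the path equations become

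$$J(z)y=-(e_1\pm e_L). \tag{9}$$

Here $J(z)$ is tridiagonal, with unit off-diagonal entries and constant diagonal

$$a(z)=\begin{cases}\dfrac1{5z}+1-4z-\dfrac4{5(5-6z)},&\kappa=1,\\[2ex]\dfrac1{2z}+1-z-\dfrac1{2(2-z)},&\kappa=0.\end{cases}$$

In both cases $a'(z)<0$ and $za(z)\ge1/6$. The eigenvalues of $J(z)$ lie within $2$ of $a(z)$. They therefore have the sign of $z$ and modulus at least $1/(7|z|)$. Define

$$m_\pm(z)=\tfrac12(e_1\pm e_L)^TJ(z)^{-1}(e_1\pm e_L).$$

These functions have the sign of $z$ and tend to zero with $z$. They are increasing because $(J^{-1})'=-a'J^{-2}$. By reflection symmetry, (9) gives $y_1=-m_\pm(z)$ and $y_L=\pm y_1$. Finally, $|(J^{-1})_{1L}|=1/|\det J|$, so

$$0<|m_+(z)-m_-(z)|=\frac2{|\det J(z)|}\le2(7|z|)^L. \tag{10}$$

*Step 3: matching.* Put $x(z)/g(z)$ on the first copy of $H$ and $\pm x(z)/g(z)$ on the second. Fill in the comb by (9). All eigenvalue equations then hold, except possibly at the roots. Each root has one more neighbor in $G$ than in $H$, so both root equations read

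$$f_\pm(z):=-\frac1{g(z)}+\kappa z+m_\pm(z)=0 .$$

Suppose that $\mu>0$. On $[0,\mu)$, the function $g$ increases to $+\infty$. Let $\alpha\ge0$ be least such that $g>0$ on $(\alpha,\mu)$. Either $g(\alpha)=0$, or $\alpha=0$ and $g(0)>0$. In both cases $f_\pm$ is negative near $\alpha$. It is positive near $\mu$, and $f_\pm'\ge1$ by (8).

Hence $f_\pm$ has exactly one zero $z_\pm$ in $(\alpha,\mu)$. By (10), the number $f_+(z_-)=m_+(z_-)-m_-(z_-)$ is nonzero, and so

$$0<|z_+-z_-|\le|f_+(z_-)|\le2(7/\Lambda)^L .$$

If $\mu<0$, apply the same argument to $-g(-z)$, $-m_\pm(-z)$ and $-f_\pm(-z)$. ∎

**Theorem 3.** *Let $N\ge N_0$ and $4\le d\le N$. There is an undirected network $G\in\mathcal G(N,d)$ for which the conclusions of Lemma 6 hold with $|z_+-z_-|\le d^{-c_1N^2}$. For $d=4$, it is a tree. Moreover, among graphs with at most $N$ vertices and degrees below $d$, the smallest gap between distinct adjacency eigenvalues lies between $d^{-N^2}$ and $d^{-c_1N^2}$.*

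*Proof.* Put $n=\lfloor N/60\rfloor$ and $m=\min\{d-4,n\}$. Since $N\ge d$, there is an absolute constant $d_0>4$ such that $m\ge\max\{m_0,\sqrt d\}$ whenever $d\ge d_0$. For such $d$, use Lemma 5(ii) with $k=\lfloor n/m\rfloor$. Then $mk\ge n/2$, and the gain is at least $d^{n/16}$. For $d<d_0$, use Lemma 5(i).

In either case, $H$ has at most $14n$ vertices and gain $d^{c_0n}$. Apply Lemma 6 with $L=10n$. The graph $G$ has at most $58n\le N$ vertices, and its degrees are below $d$. The gap is at most $2(7d^{-c_0n})^{10n}$, which is at most $d^{-c_1N^2}$ for large $N$. The matrices $A_G$ and $B_G$ have the same gaps.

Conversely, the minimal polynomial of an adjacency matrix is monic, integral and squarefree. Its discriminant is a nonzero integer, so the product of all distances between distinct eigenvalues is at least one. Each distance is at most $2d$. Every gap is therefore at least $(2d)^{-N^2/2}\ge d^{-N^2}$. ∎

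### 4.4 Precision of the Hankel Method

The two close eigenvalues can be merged by a tiny change in the samples. The mode thus freed can be moved close to $1$, where it ruins (3). This is the analogue of a spurious pole in Padé approximation [13].

**Theorem 4.** *Let $N\ge N_0$ and $4\le d\le N$. For the network of Theorem 3, with $i$ its first root, the following hold.*

*(i) The matrix $\Gamma_{M-1}$ has full column rank, but $\sigma_{\min}(\Gamma_{M-1})\le d^{-cN^2}$. The same upper bound holds for the scalar Hankel matrix $[h^{l+t}u^0]_{0\le l,t<M}$ whenever $\|u^0\|_\infty\le1$.*

*(ii) For almost every $u^0$ and every $C>0$, there are errors of size at most $d^{-cN^2}$ in $s^0,\dots,s^{2N}$ with the following effect. The matrix $\tilde\Gamma_k$ first loses rank at the correct index $k=M$, and its kernel is one-dimensional. Yet this kernel makes the error of (3) exceed $C$, even with exact samples $u_i^t$.*

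*Proof.* The matrix $D_G^{1/2}RD_G^{-1/2}$, with $\kappa=1$, is symmetric. So $R$ is diagonalizable, with spectral projections satisfying $\|P_\lambda\|\le\sqrt d$. Put $p_\lambda=e_i^TP_\lambda$ and $\Sigma=\{\lambda\ne1:p_\lambda\ne0\}$. The vectors $p_\lambda$, $\lambda\in\Sigma$, are linearly independent, and

$$s^t=\pi^T+\sum_{\lambda\in\Sigma}\lambda^tp_\lambda,\qquad q(z)=\prod_{\lambda\in\Sigma}(z-\lambda).$$

Both $z_+$ and $z_-$ belong to $\Sigma$, because their eigenvectors do not vanish at $i$. Write $p_\pm=p_{z_\pm}$, $\eta=|z_+-z_-|$ and $\gamma(z)=q(z)/(z-z_-)$.

(i) The polynomial $\gamma$ is monic of degree $M-1$, so $\|\gamma\|\ge1$. It has the factor $z-z_+$, so $0<|\gamma(z_-)|\le2^{M-2}\eta$. For $\beta=\gamma$, expression (2) equals $\gamma(z_-)(z_--1)z_-^lp_-$. Both Hankel matrices therefore map $\gamma$ to a vector of norm at most $N^22^N\eta$. For large $N$, this is at most $d^{-cN^2}$.

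(ii) For $\rho\in(0,1)\setminus\Sigma$ and $t\le2N$, set

$$\tilde s^t=s^t+\Big(z_+^t-z_-^t+\frac\eta{2N}\sum_{j<t}\rho^j\Big)p_- .$$

Since $|z_\pm|\le1/100$, we have $|z_+^t-z_-^t|\le\eta$. The errors are thus at most $2\sqrt d\,\eta\le d^{-cN^2}$, uniformly in $\rho$. The differences are

$$\tilde h^t=\sum_{\lambda\in\Sigma\setminus\{z_+,z_-\}}(\lambda-1)\lambda^tp_\lambda+(z_+-1)z_+^t(p_++p_-)+\frac\eta{2N}\rho^tp_- .$$

The $M$ vectors on the right are linearly independent. Hence, for $k\le M$, we have $\tilde\Gamma_k\beta=0$ exactly when $\beta$ vanishes on $(\Sigma\setminus\{z_-\})\cup\{\rho\}$. The first loss of rank occurs at $k=M$, with kernel spanned by $(z-\rho)\gamma(z)$. With this filter, the error of (3) is

$$\frac{(z_--\rho)\gamma(z_-)}{(1-\rho)\gamma(1)}\;p_-u^0 .$$

Its modulus tends to infinity as $\rho\uparrow1$, provided that $p_-u^0\ne0$. ∎

**Theorem 5.** *For $N\ge N_0$ and $4\le d\le N$,*

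$$cN^2\log d\le b_H(N,d)\le6N^2\log d+\log(1/\varepsilon).$$

*Proof.* On the samples of Theorem 4(ii), any tolerance either stops the method before $M$ or returns the inaccurate filter. This proves the lower bound.

For the upper bound, take any network satisfying Assumption 1. Let $K$ be the $M\times N$ matrix with rows $h^0,\dots,h^{M-1}$. It has rank $M$. As formal power series,

$$\det(I-zR)\sum_{t\ge0}h^tz^t=e_i^T\operatorname{adj}(I-zR)(R-I). \tag{11}$$

Put $\Delta=\prod_jd_j\le d^N$. A cofactor uses each row at most once, so $\Delta^2$ times the right side of (11) has integer coefficients. The first $M$ coefficients on the left form $UK$, where $U$ is unit lower triangular. Thus every $M\times M$ minor of $K$ belongs to $\Delta^{-2M}\mathbb Z$.

By the Cauchy–Binet formula, the product of the singular values of $K$ is at least $\Delta^{-2M}$. Each of them is at most $2\sqrt N\le d^N$. Hence

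$$\sigma_{\min}(K)\ge\sigma:=d^{-3N^2}.$$

For $k<M$, the first block row of $\Gamma_k$ consists of columns of $K^T$, so $\sigma_{\min}(\Gamma_k)\ge\sigma$ as well.

Now let $\delta\le\varepsilon d^{-6N^2}$. Choose $\theta=2N^2\delta$ and put $\nu=2\theta/\sigma$. Then

$$\delta\le\nu,\qquad 6\sqrt N(2d)^N\nu\le\varepsilon. \tag{12}$$

For $k\le M$, we have $\|\tilde\Gamma_k-\Gamma_k\|\le\theta<\sigma/2$. The method therefore stops exactly at $M$, and its unit vector $\beta$ satisfies $\|\Gamma_M\beta\|\le2\theta$.

Write $\beta=\alpha q+\beta'$ with $\deg\beta'<M$. The first block of $\Gamma_M\beta$ is $K^T\beta'$, so $\|\beta'\|\le\nu$ and $|\alpha|\,\|q\|_1\ge1-\nu$. Lemma 3(i) and (12) give

$$|\beta(1)|\ge(1-\nu)(2d)^{-N}-\sqrt N\nu\ge\tfrac12(2d)^{-N}.$$

Since $q$ is an exact filter,

$$\Big|\sum_t\beta_t\tilde u_i^t-\beta(1)\bar u\Big|\le\delta\|\beta\|_1+2\|\beta'\|_1\le3\sqrt N\nu .$$

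Dividing by $|\beta(1)|$ and using (12) bounds the error by $\varepsilon$. ∎

**Remark 2.** The two lower bounds have different scopes. Theorem 2 covers every local rule, but not protocols that replace (1) by other messages. Theorem 5 concerns the numerical rank test when it is required to find the true order. It does not cover exact rational arithmetic, and it does not rule out a useful filter from a test that stops early. Remark 1 gives an early-stopping rule with a proved guarantee.

## 5 Numerical Examples

The following figures are evaluations of the proved bounds, not simulations.

First, take $N=150$, $m=1$ and $k=d=10$ in Lemma 4. In exact arithmetic, the Hankel test finishes within $300$ rounds. For $T=10^5$, the right side of (7) is $22\log9-\log10^5>53$. With $53$-bit samples, no local rule can guarantee error $1/2$ on this network within $100{,}000$ rounds.

Second, take $n=200$ in Lemma 5(i) and $L=2000$ in Lemma 6. The result is a tree with $11{,}600$ agents and maximum degree three. By the proof of Theorem 4(ii), sample errors below $2^{-394{,}000}$ can make the output of the exact rank test arbitrarily wrong. By (6), Algorithm 1 has error at most $10^{-6}$ on the same tree with $46{,}435$ bits.

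## 6 Conclusion

For equal-neighbor networks under worst-case sample errors, extrapolating the consensus value to fixed accuracy in $O(N)$ rounds costs $\Theta(N\log d)$ bits, with leading constant one as $d\to\infty$. Identifying the exact recurrence by the Hankel rank test costs $\Theta(N^2\log d)$ bits, even on undirected networks. The precision required by the averaging step of DCD-ADMM can therefore be reduced by a factor of order $N$, and no local rule with a comparable horizon can reduce it further in order. We have not analyzed how the remaining averaging error propagates through the outer ADMM iteration.
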